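# Greedy Search for All Targets under Totally Positive Priors: Near-Optimality at High Confidence and Inherent Limitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The task of finding all the targets among $n$ candidates, using few calls to an error-free recognizer, is considered. The hypothesis that similar candidates tend to share their identity is modelled by a strictly positive, totally positive (MTP$_2$) prior, whose posteriors are assumed available. We analyze the greedy rule, which always examines the most probable target. Fix $0<\epsilon<1$. Suppose that some adaptive algorithm uses $k\ge1$ queries on average and misses a target with probability at most $\delta$, and that the expected number of targets is at most $k/\delta$. Then the greedy rule, suitably stopped, uses $O_\epsilon(k)$ queries on average and misses with probability $O_\epsilon(\delta(k/\delta)^\epsilon)$, for every $n$. When a miss costs $\lambda$ queries and $n\le\lambda^{1-\epsilon}$, a stochastic cover size determines the optimal expected cost up to a factor depending only on $\epsilon$. In this range the greedy rule is within a factor $O_\epsilon(\log\log\lambda)$ of the optimum, and an example with $\lambda=n^2$ shows that this order is tight. Polynomial gaps appear if total positivity is dropped, or if only second order statistics are used.

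## 1 Introduction

A searcher who has recognized one object in a scene has learned something about the objects that resemble it. Duncan and Humphreys [5] placed such similarities at the center of their account of human visual search. Avraham and Lindenbaum [1] turned the idea into algorithms. In a deterministic model, they showed that a metric cover size is the worst-case number of queries needed for the first target. To handle several targets and prior information, they treated the identities as correlated random variables and proposed to examine, at every step, the candidate most likely to be a target. Their algorithm VSLE approximates this rule by linear estimation. They observed that a greedy rule is not optimal, and left open how to predict search time in the stochastic setting.

The same problem was later studied as *active search*, largely with negative results. Under a fixed budget, myopic rules can be arbitrarily worse than rules that look further ahead [9], and no efficient algorithm with oracle access to the prior has a constant ratio [12]. For finding a prescribed number of targets, the ratio of such algorithms is $\Omega(n^{0.16})$ [11]. Positive results cover special situations. The greedy rule is a 4-approximation for the expected time to the first target [7,13]. For explicitly listed priors there are ratios logarithmic in the number of scenarios [15], which here is $2^n$. Ghuge, Moondra and Singh [10] ask which correlation structures overcome the lower bounds. They obtain a logarithmic ratio when each label is the OR of a bounded number of independent hidden bits.

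This work shows that the similarity hypothesis is itself such a structure, when the goal is to find *all* the targets. We formalize the hypothesis as total positivity: finding a target never makes another candidate less likely to be one. We count queries only, and assume exact posteriors. The results are as follows.

- The greedy rule matches the expected number of queries of any adaptive algorithm up to a constant factor, independent of $n$. The price is a factor $O_\epsilon((k/\delta)^\epsilon)$ in the miss probability, under the condition on the number of targets stated in the abstract (Corollary 1).
- If the miss penalty $\lambda$ satisfies $n\le\lambda^{1-\epsilon}$, searching a scene costs, on average, only a constant factor more than verifying a correct list of its targets. The verification cost is a stochastic counterpart of the cover size of [1] (Corollary 2).
- In the same range, the greedy rule loses a factor $O_\epsilon(\log\log\lambda)$, and it can lose that much (Corollary 2 and Theorem 4).

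To our knowledge, no constant or doubly logarithmic guarantee against the adaptive optimum was known for these priors. Comparing a query strategy with the cheapest certificate is an established idea [3]. Decision trees over totally positive measures were studied, for another purpose, in [4]. The proofs below use only the FKG inequality and elementary martingale facts.

**Paper outline:** Sect. 2 describes the model. Sect. 3 defines the difficulty measure and states the bounds. Sect. 4 proves the upper bounds. Sect. 5 shows that the $\log\log$ factor and the main assumptions cannot be removed.

## 2 Framework

### 2.1 The Context – Candidates and the Oracle

Let $X$ be a set of $n$ candidates. The set $A\subseteq X$ of targets, also called the *scene*, is drawn from a known prior $P$. A query to the recognition oracle reveals the label of one candidate. We write $y=1$ for the event that $y$ is a target, and $U=0$ for the event that the set $U$ contains no target. An algorithm chooses its queries adaptively and decides when to stop. It is not told the number of targets.

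### 2.2 Similarity Priors

We call $P$ a *similarity prior* if $P(A)>0$ for all $A$ and

$$P(A\cup B)\,P(A\cap B)\ \ge\ P(A)\,P(B)\qquad\text{for all }A,B\subseteq X. \tag{1}$$

Condition (1) is known as MTP$_2$ or the FKG lattice condition. It is preserved by conditioning on labels. The FKG inequality [8] therefore gives the first property below, and the first implies the second.

**Association** – Given the labels of any set of candidates, any two decreasing events are nonnegatively correlated.

**Monotonicity** – The probability of an increasing event, given some labels, does not decrease when one of these labels is changed from 0 to 1. It does not increase when a further label 0 is added to the condition.

For example, let $d$ be a feature-space distance and $\phi\ge0$ a decreasing function. Let $s_x$ be arbitrary saliency or top-down scores. Then

$$P(A)\ \propto\ \exp\Big(\sum_{x\in A}s_x-\sum_{x\in A,\ y\notin A}\phi(d(x,y))\Big)$$

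is a similarity prior. So is a strictly positive tree model, of the kind used in [2], whose edge correlations are nonnegative. Total positivity also survives marginalization [14]. In particular, suppose that the labels are independent given a finitely valued real variable $u$, with target probabilities in $(0,1)$ that are nondecreasing in $u$. Then they follow a similarity prior.

### 2.3 Measures of Performance

Let $T$ be the number of queries. A *miss* is the event that some target is left unqueried. Fix an integer penalty $\lambda\ge16$. As in sequential testing [16], the *risk* of an algorithm is

$$R_\lambda=E[T]+\lambda\,P(\text{miss}).$$

Logarithms are natural unless marked. Constants $C,C_0,C_1$ are absolute, and $C_\epsilon$ depends only on $\epsilon\in(0,1)$.

### 2.4 Algorithms Framework

Let $p_t(y)$ be the posterior probability that $y$ is a target after $t$ queries. Let $m_t$ be the largest posterior of an unqueried candidate, or $0$ if none is left. The first algorithm is the rule of [1, Sect. 4.2], with a stopping condition added.

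**MPC($\tau$) – Most Probable Candidate:** While $m_t\ge\tau$, query an unqueried candidate of posterior $m_t$, breaking ties by any fixed rule. Abort after $\lambda$ queries.

The second algorithm has parameters $\epsilon$ and $K$, and differs only in how it ends the search.

**MPC-Cover:** Query greedily while $m_t\ge\lambda^{\epsilon/3-1}$. Then choose a set $N$ of at most $K$ unqueried candidates that minimizes

$$|N|+\lambda\,P(\text{an unqueried target exists}\mid\text{the answers so far},\ N=0).$$

Query the members of $N$ one by one. If a target is found, return at once to the greedy stage. If none is found, stop. Abort after $\lambda$ queries in total.

## 3 Stochastic Bounds of Search Performance

**A Difficulty Measure Based on Verification.** Suppose that a searcher is handed the correct list $A$ and wants to check it. It queries a set $Q\supseteq A$, choosing the non-targets in $Q$ so that any likely group of further targets would include one of them.

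**Definition 1.** *For $A\subseteq Q\subseteq X$ with $P(A)>0$, the 'residual odds' are*

$$\rho(A,Q)=\sum_{\emptyset\ne B\subseteq X\setminus Q}\frac{P(A\cup B)}{P(A)}.$$

**Definition 2.** *The 'cover size' of a scene $A$, with budget $K$, is*

$$c_{\lambda,K}(A)=\min\Big\{\lambda,\ \min_{Q\supseteq A,\ |Q|\le K}\big(|Q|+\lambda\rho(A,Q)\big)\Big\}.$$

*The 'stochastic cover size' $c_{\lambda,K}$ is its expectation under $P$. We omit $K$ when $|Q|$ is unrestricted.*

Consider, for example, the limiting case of tight clusters, each of which independently consists of targets with probability in $[1/\lambda,1/2]$ and of non-targets otherwise. If $n\le\lambda$, then $c_\lambda(A)$ is $|A|$ plus the number of non-target clusters. This agrees with the intuition behind the metric cover of [1].

**Theorem 1.** *For every prior, every algorithm that never makes more than $K$ queries has $R_\lambda\ge c_{\lambda,K}/2$. In particular, every algorithm has $R_\lambda\ge c_\lambda/2$.*

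**Proof:** By averaging, we may assume that the algorithm is deterministic. Let $A$ be a scene of positive probability on which it does not miss, and let $Q_A$ be the set it queries. Every scene $A\cup B$ with $\emptyset\ne B\subseteq X\setminus Q_A$ produces the same run and causes a miss. These scenes have total probability $P(A)\rho(A,Q_A)$, and different choices of $A$ produce different runs. Hence the scenes without a miss contribute at most $E[T]+\lambda P(\text{miss})$ to $c_{\lambda,K}$. The other scenes contribute at most $\lambda P(\text{miss})$. ∎

The next two theorems are the main results.

**Theorem 2.** *Let $P$ be a similarity prior with $E|A|\le\lambda$, and let $2\le\sigma\le\lambda$. Then MPC($\sigma/\lambda$) satisfies*

$$E[T]\le C\Big(\frac{\log\lambda}{\log\sigma}\Big)^{64}c_\lambda,\qquad \lambda P(\text{miss})\le\sigma c_\lambda+E[T].$$

**Corollary 1.** *Let $P$ be a similarity prior, $k\ge1$, $0<\delta\le1$ and $E|A|\le k/\delta$. Suppose that some algorithm has $E[T]\le k$ and $P(\text{miss})\le\delta$. Then MPC, with parameters depending only on $k/\delta$ and $\epsilon$, has $E[T]\le C_\epsilon k$ and $P(\text{miss})\le C_\epsilon\,\delta\,(k/\delta)^\epsilon$.*

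**Proof:** Take $\lambda=\lceil16k/\delta\rceil$ and $\sigma=\max(2,\lambda^\epsilon)$. Theorem 1 gives $c_\lambda\le2(k+\lambda\delta)\le36k$. Apply Theorem 2. ∎

**Theorem 3.** *Let $P$ be a similarity prior with $E|A|\le\lambda$, and let $K\le\lambda^{1-\epsilon}$. Then:*

1. *MPC($1/\lambda$) has $R_\lambda\le C_\epsilon\,c_{\lambda,K}\log\log\lambda$.*
2. *MPC-Cover has $R_\lambda\le C_\epsilon\,c_{\lambda,K}$.*

Taking $K=n$ in Theorems 1 and 3 gives the following.

**Corollary 2.** *Let $P$ be a similarity prior and $n\le\lambda^{1-\epsilon}$. The optimal risk over all algorithms lies between $c_\lambda/2$ and $C_\epsilon c_\lambda$. The risk of MPC($1/\lambda$) is at most $C_\epsilon\log\log\lambda$ times the optimum.*

Note that MPC never computes a cover. Its order of queries is the same for all parameters, which affect only the stopping time.

Note also that on a scene without targets, MPC runs the greedy set cover algorithm on the possible target sets. For general set systems a logarithmic loss is unavoidable for efficient algorithms, under standard complexity assumptions [6]. Total positivity is what reduces the loss here.

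## 4 Analysis of the Greedy Search

Fix an optimal cover $Q$ of the true scene. We first show that, with few exceptions, a candidate chosen by the algorithm would have been dismissed had the rest of $Q$ been known to contain no target (Sect. 4.1). The strength of this effect splits into contributions of single members of $Q$ and a collective contribution (Sect. 4.2). Each member contributes $O(\log\lambda)$ over the entire search (Sect. 4.3). The collective contribution telescopes (Sect. 4.4).

**Notations.** Algorithms are deterministic. Step $t=0,1,\ldots$ queries $x_t$. The posterior before this step is $P_t$, with expectation $E_t$. We put $q_t(y)=P_t(y=1\mid x_t=1)$ and

$$b_t(U)=-\log P_t(U=0),\qquad b_t(U\mid V)=-\log P_t(U=0\mid V=0).$$

Thus $b_t(U\cup V)=b_t(V)+b_t(U\mid V)$. Association gives

$$b_t(U\mid V)\ \le\ b_t(U)\ \le\ \sum_{y\in U}\log\frac1{1-p_t(y)}. \tag{2}$$

We often use $\log\frac1{1-p}\le2p$ for $p\le\frac12$. Let $G_t$ be the value of $b_t$ on the set of all unqueried candidates. A superscript $+$ denotes further conditioning on $x_t=1$. By Bayes' rule, for a set $W\not\ni x_t$ of unqueried candidates,

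$$\log\frac{p_t(x_t)}{P_t(x_t=1\mid W=0)}=b_t^+(W)-b_t(W). \tag{3}$$

### 4.1 One Cover Serves the Whole Search

Write $c(A)=c_{\lambda,K}(A)$, where $K$ may be unrestricted. Call $A$ *covered* if $c(A)<\lambda$. In that case fix a minimizing set $Q$ and put $\rho=\rho(A,Q)$. Let $Q_t$ be the part of $Q$ unqueried at time $t$. A step $t$ is *explained* if

$$x_t\notin Q\quad\text{and}\quad P_t(x_t=1\mid Q_t=0)<\frac1{3\lambda}.$$

Inside such probabilities $Q_t$ is treated as a fixed set. An explained step always receives a negative answer, since $A\subseteq Q$.

**Lemma 1.** *In any run on a covered scene $A$:*

1. *$-\log P_t(\text{no unqueried target}\mid Q_t=0)\le\rho$ at all times. Consequently, if $m_t\le\eta$ and $\eta\ge1/\lambda$, then $P_t(\text{an unqueried target exists})\le\eta c(A)$. If also $\eta\le\frac12$, then $G_t\le2\eta c(A)$.*
2. *At most $3c(A)$ steps are not explained.*

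**Proof:** Let $P^*$ be $P$ conditioned on the true labels of $Q$, so that $P^*(X\setminus Q=0)=1/(1+\rho)$. Let $Z_t$ be the set of candidates outside $Q$ queried before time $t$. The measures $P_t(\cdot\mid Q_t=0)$ and $P^*(\cdot\mid Z_t=0)$ both condition on the labels of $Q\cup Z_t$, and the labels in the second are at least as large. By monotonicity, every increasing event is at least as likely under the second measure.

1\. It follows that $P_t(X\setminus Q=0\mid Q_t=0)\ge1/(1+\rho)$, which is the first claim. A union bound over $Q_t$ bounds the probability of an unqueried target by $\eta|Q|+\rho$. By (2), $G_t\le2\eta|Q|+\rho$.

2\. For a step with $x_t\notin Q$ let $\beta_t=P^*(x_t=1\mid Z_t=0)$, which is at least $P_t(x_t=1\mid Q_t=0)$. Over these steps, $\prod(1-\beta_t)=P^*(Z_T=0)\ge1/(1+\rho)$, so $\sum\beta_t\le\rho$. Hence at most $3\lambda\rho$ of them are not explained. At most $|Q|$ steps have $x_t\in Q$. ∎

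### 4.2 Individual and Collective Contributions

The first lemma says that $b_t(W)$ does not decrease on average, provided that we pay for discarding members of $W$ that become likely.

**Lemma 2.** *Suppose that $p_t(y)\le\frac12$ for all $y\in W$, and let $W'=\{y\in W:p_{t+1}(y)\le\frac12\}$. Then*

$$b_t(W)\le E_t\big[b_{t+1}(W')+2|W\setminus W'|\big].$$

**Proof:** Let $\alpha=p_t(x_t)$, and write $b^+,b^-$ for $b_{t+1}$ after a positive and a negative answer. After a negative answer $W'=W$, by monotonicity. After a positive answer let $W'=U$, and put $D=W\setminus U$. Note that $x_t\notin U$. By convexity of $-\log$,

$$b_t(U)\le\alpha b^+(U)+(1-\alpha)b^-(U).$$

This proves the lemma if $D=\emptyset$. Otherwise put $\beta=b_t(D\mid U)$. By (2), $\beta\le|D|\log2$. Since $P_t(x_t=0\mid U=0)\ge1-\alpha$, also $\beta\le b^-(D\mid U)+\log\frac1{1-\alpha}$. Averaging these two bounds with weights $\alpha$ and $1-\alpha$ gives

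$$\beta\le(1-\alpha)b^-(D\mid U)+\alpha+\alpha|D|\log2\le(1-\alpha)b^-(D\mid U)+2\alpha|D|.$$

Add this to the inequality for $b_t(U)$. ∎

For $\eta\le\frac12$, call a time $t$ *$\eta$-calm* if $m_t\le\eta$, and define

$$\Gamma^\eta_t=G_t+2\sum_{u<t}\min(m_u,\eta).$$

**Lemma 3.** *Let $t<s$ be consecutive $\eta$-calm times, and let $U$ be unqueried at time $s$. Then $b_s(U)-b_t(U)\le\Gamma^\eta_s-\Gamma^\eta_t$. In particular, $\Gamma^\eta$ is nondecreasing along the $\eta$-calm times.*

**Proof:** Let $D=\{x_t,\ldots,x_{s-1}\}$, and let $V$ be the set of candidates unqueried at time $s$. Then

$$G_s=b_s(U)+b_s(V\mid U),\qquad G_t=b_t(U)+b_t(D\mid U)+b_t(V\mid U\cup D).$$

Monotonicity gives $b_t(V\mid U\cup D)\le b_s(V\mid U)$. By (2), $b_t(D\mid U)\le2m_t+2\eta(s-t-1)$, which equals $2\sum_{t\le u<s}\min(m_u,\eta)$. Subtracting the two identities proves the first claim. For the second, take $U=\emptyset$. ∎

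Now let $\tau\ge1/\lambda$. An algorithm is *$\tau$-greedy* if, whenever $m_t\ge\tau$, it queries a most probable candidate. In particular it does not abort. Steps with $m_t\ge\tau$ are *high*. The other steps are *low*, and may be chosen arbitrarily.

Put $\eta_i=2^i/\lambda$. A high step has *height* $i$ if $\eta_i/2<m_t\le\eta_i$. It is *regular* if in addition $\eta_i\le1/64$. For a regular step $t$ of height $i$, let $s(t)$ be the first $\eta_i$-calm time after $t$. The algorithm cannot stop before $s(t)$, because $\eta_i\ge\tau$. Define

$$a_t(y)=P_t^+\big(p_u(y)>\tfrac12\text{ for some }t<u\le s(t)\big),$$

$$J_t=\min\big(\Gamma^{\eta_i}_{s(t)}-\Gamma^{\eta_i}_t,\ 2\eta_i\lambda\big)\ge0,\qquad \bar J_t=E_t^+[J_t].$$

Both $a_t(y)$ and $\bar J_t$ are determined before step $t$ is answered.

**Lemma 4.** *Let $t$ be a regular step. For every set $W\not\ni x_t$ of at most $\lambda$ unqueried candidates,*

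$$\log\frac{m_t}{P_t(x_t=1\mid W=0)}\ \le\ \bar J_t+2\sum_{y\in W}a_t(y)+\sum_{y\in W:\ q_t(y)>1/2}\log\frac1{1-q_t(y)}.$$

**Proof:** By (3), the left side is $b_t^+(W)-b_t(W)$. Let $W_0=\{y\in W:q_t(y)\le\frac12\}$. By (2), $b_t^+(W)$ exceeds $b_t^+(W_0)$ by at most the last sum.

Condition on $x_t=1$ and follow the run from time $t+1$ to time $s=s(t)$. Discard a member of $W_0$ as soon as its posterior exceeds $\frac12$. The expected number of discarded members is at most $\sum_{y\in W}a_t(y)$. Let $U$ be the set of survivors that are unqueried at time $s$. The other survivors are known non-targets, and do not affect $b_s$. Applying Lemma 2 at each step gives

$$b_t^+(W_0)\le E_t^+[b_s(U)]+2\sum_{y\in W}a_t(y).$$

Finally, $b_s(U)-b_t(W)\le b_s(U)-b_t(U)\le J_t$. The last inequality follows from Lemma 3 and from $b_s(U)\le2\eta_i|U|\le2\eta_i\lambda$. ∎

### 4.3 No Single Candidate Contributes Much

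For a regular step $t<\lambda^2$ and an unqueried candidate $y\ne x_t$, define the *load*

$$\ell_t(y)=2a_t(y)+\mathbf 1\big[x_t=0,\ q_t(y)>\tfrac12\big]\,\min\Big(\log\lambda,\ \log\frac1{1-q_t(y)}\Big).$$

In all other cases put $\ell_t(y)=0$. Since the cover depends on the scene, we need a bound that holds for all candidates at once.

**Lemma 5.** *If $E|A|\le\lambda$, then with probability at least $1-2\lambda^{-3}$, every candidate $y$ satisfies $\sum_t\ell_t(y)\le C_0\log\lambda$.*

**Proof:** Fix $y$ and drop it from the notation. After the algorithm stops, reveal the remaining labels in a fixed order, with no load. Then $p_t$ is a martingale that ends in $\{0,1\}$. We use Ville's inequality: a nonnegative supermartingale started at $z$ reaches the level $z'$ with probability at most $z/z'$.

Among the steps for which the load was defined above, call $t$ *active* if $p_t\ge\lambda^{-3}$. We have $m_ta_t\le2p_t$, $m_tq_t\le p_t$ and $m_t\ge1/\lambda$. So an inactive step has $a_t\le2\lambda^{-2}$ and $q_t\le\frac12$, and these steps carry a total load of at most 4. An active step occurs with probability at most $\lambda^3p_0$. From now on, condition on the history at the first active step.

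*The terms $a_t$.* Let $t_0$ be an active step and put $p=p_{t_0}\le1/64$. Let $\zeta$ be the first later time at which $p_\zeta\notin(p/2,2p)$. We claim that

$$E_{t_0}\sum_{t_0\le t<\zeta,\ t\text{ active}}a_t\ \le\ 12. \tag{4}$$

Let $F_t$ be the event that $t$ is active, $x_t=1$ and $t_0\le t<\zeta\le s(t)$. It is determined at time $\zeta$. Starting from $t_0$, the posterior cannot exceed $\frac12$ before time $\zeta$. From time $\zeta$ on, it does so with conditional probability at most $2p_\zeta$. Hence $m_ta_t\le E_t[2p_\zeta\mathbf 1_{F_t}]$ for active $t\in[t_0,\zeta)$, and the left side of (4) is at most

$$E_{t_0}\Big[2p_\zeta\sum_t\mathbf 1_{F_t}/m_t\Big].$$

If $F_t$ and $F_{t'}$ both hold and $t<t'$, then $t'<s(t)$, so $t'$ has a greater height than $t$. The earliest such step has $m_t\ge p_t>p/2$. Therefore $\sum_t\mathbf 1_{F_t}/m_t\le\frac2p(1+1+\frac12+\frac14+\cdots)=\frac6p$. Since $E_{t_0}p_\zeta=p$, (4) follows.

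Divide the active steps into epochs. An epoch begins at an active step $t_0$. It ends at time $\zeta$, or earlier if the sum of $a_t$ over its completed active steps reaches 24. The next epoch begins at the next active step. Each epoch contributes at most 25 to $\sum a_t$.

Let $r$ be the ratio of the posterior at the end of an epoch to that at its start, so that $E_{t_0}r=1$. By (4) and Markov's inequality, $r\notin(\frac12,2)$ with probability at least $\frac12$. Thus

$$1-E_{t_0}\sqrt r=\tfrac12E_{t_0}(\sqrt r-1)^2\ge\tfrac14\big(1-2^{-1/2}\big)^2>\tfrac1{50}.$$

Between epochs $\sqrt{p_t}$ is a supermartingale, and at the start of an epoch it is at least $\lambda^{-3/2}$. So more than $j$ epochs occur with probability at most $\lambda^{3/2}(49/50)^j$. This is at most $\lambda^{-7}$ for $j=\lceil425\log\lambda\rceil$.

*The logarithmic terms.* Let $M_t=\sqrt{p_t}\prod(1-q_u)^{-1/4}$, where the product is over the active steps $u<t$ with $q_u>\frac12$ and $x_u=0$. Consider an active step with $q_t>\frac12$. Since $p_t\le m_t$, a negative answer gives

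$$p_{t+1}=\frac{p_t-m_tq_t}{1-m_t}\le\frac{p_t(1-q_t)}{1-m_t}.$$

A positive answer gives $p_{t+1}\le p_t/m_t$. Hence

$$E_t[M_{t+1}]/M_t\le(1-q_t)^{1/4}+\sqrt{m_t}\le2^{-1/4}+\tfrac18<1.$$

At other steps the product does not change. So $M$ is a supermartingale, and it stays below $\lambda^7$ except with probability $\lambda^{-7}$. Evaluate $M$ just before the last step that has a logarithmic term. There $\sqrt{p_t}\ge\lambda^{-3/2}$, so the earlier logarithmic terms sum to at most $34\log\lambda$. The last is at most $\log\lambda$.

Altogether, the total load of $y$ exceeds $C_0\log\lambda$ with probability at most $2\lambda^{-4}p_0(y)$. Sum over $y$, using $\sum_yp_0(y)=E|A|\le\lambda$. ∎

### 4.4 Counting the High Steps

**Proposition 1.** *Let $E|A|\le\lambda$, $2\le\sigma\le\lambda$ and $\tau=\sigma/\lambda$. If a $\tau$-greedy algorithm makes $T$ steps, of which $T'$ are low, then*

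$$E\min(T,\lambda)\le C\Big(\frac{\log\lambda}{\log\sigma}\Big)^{64}\big(c_\lambda+E\min(T',\lambda)\big).$$

**Proof:** Multiplying $\lambda$ and $\sigma$ by $2^{256}$ leaves $\tau$ unchanged and does not increase $\log\lambda/\log\sigma$. It multiplies $c_\lambda$ and $\min(T',\lambda)$ by at most $2^{256}$. We may therefore assume $\sigma\ge2^{256}$.

Write $c=c_\lambda$ and $c'=E\min(T',\lambda)$. We may also assume that a first query is made. Then $c+c'\ge1/\lambda$: either this step is low, or $c\ge P(A\ne\emptyset)\ge\tau$.

*Weights.* Let $I=\lceil\log_2\lambda\rceil$. All heights lie between $\log_2\sigma\ge256$ and $I$. Give a high step of height $i$ the weight $w_t=(i/I)^{64}$, and a low step the weight $w_t=1$. Let $T^*$ be the first time at which the algorithm stops or the accumulated weight reaches $\lambda$. Put

$$w=\sum_{t<T^*}w_t\le2\lambda,\qquad S=E[w].$$

Then $\min(T,\lambda)\le T^*\le w\,(I/\log_2\sigma)^{64}$, so it suffices to prove $S=O(c+c')$. Also $T^*\le2\lambda(I/256)^{64}\le\lambda^2$, so Lemma 5 covers all steps before $T^*$.

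*The collective contribution at one height.* Fix a height $i$ at which regular steps can occur, and put $\eta=\eta_i$. Let $\mathcal T_i$ be the set of regular steps $t<T^*$ of height $i$ with $G_t\le2\eta\lambda$. Membership in $\mathcal T_i$ is determined at time $t$. We claim that on every run

$$\sum_{t\in\mathcal T_i}J_t\le4\eta\,\big(c_\lambda(A)+w\big)+2\sum_{u<T^*}\min(m_u,\eta). \tag{5}$$

Suppose first that $A$ is covered and the algorithm stops at $T^*$. Then $T^*$ is $\eta$-calm, and by Lemma 3 the sum is at most $\Gamma^\eta_{T^*}$. Lemma 1 now gives (5).

Otherwise $\lambda\le c_\lambda(A)+w$. If $\mathcal T_i$ is nonempty, let $t^*$ be its last member. The terms before $t^*$ sum to at most $\Gamma^\eta_{t^*}$, and both $G_{t^*}$ and $J_{t^*}$ are at most $2\eta\lambda$. This again gives (5).

Since $E_tJ_t\ge m_t\bar J_t\ge\eta\bar J_t/2$, taking expectations yields

$$E\sum_{t\in\mathcal T_i}\bar J_t\le8c+8S+4E\sum_{u<T^*}\min(m_u/\eta_i,1). \tag{6}$$

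*Summing over heights.* Let $v_i=2i^{63}/I^{64}$ for $1\le i\le I$. For $256\le j\le I$,

$$\sum_{i\le j}v_i\le\frac1{16}\Big(\frac jI\Big)^{64},\qquad \sum_{i>j}v_i\,2^{j-i}\le2v_j\le\frac1{64}\Big(\frac jI\Big)^{64}.$$

The first bound uses $\sum_{i\le j}i^{63}\le j^{64}/64+j^{63}$. The second uses $v_{j+d}\le v_j\exp(d/4)$. Consequently $\sum_iv_i\le\frac1{16}$, and every step $u$, high or low, satisfies $\sum_iv_i\min(m_u/\eta_i,1)\le\frac5{64}w_u$. Multiply (6) by $v_i$ and sum:

$$E\sum_iv_i\sum_{t\in\mathcal T_i}\bar J_t\le\frac c2+\frac{13}{16}S. \tag{7}$$

*The explained regular steps.* Consider a run on a covered scene in which the conclusion of Lemma 5 holds. Let $t<T^*$ be an explained regular step of height $i$. By Lemma 1, $t\in\mathcal T_i$. Apply Lemma 4 with $W=Q_t$. Its left side exceeds $\log(3\lambda m_t)\ge i/2$. Since $i/2\le\log\lambda$, the inequality survives the truncation in the definition of the load:

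$$\frac i2\le\bar J_t+\sum_{y\in Q}\ell_t(y).$$

Multiply by $v_i$, noting that $v_i\,i/2=w_t$ and $v_i\le2/\log\lambda$. By (7) and Lemma 5, the expected total weight of these steps is at most $\frac c2+\frac{13}{16}S+2C_0c$.

*The remaining steps.* Their expected weight is bounded as follows.

- Low steps contribute at most $c'$.
- A high step that is not regular finds a target with probability above $1/128$. Such steps contribute at most $128\,E\min(|A|,2\lambda)\le256c$.
- Runs on uncovered scenes contribute at most $2\lambda P(c_\lambda(A)=\lambda)\le2c$.
- Runs in which the conclusion of Lemma 5 fails contribute at most $4\lambda^{-2}\le c+c'$.
- Unexplained steps on covered scenes contribute at most $3c$, by Lemma 1.

Hence $S\le\frac{13}{16}S+O(c+c')$. As $S$ is finite, the proposition follows. ∎

**Proof of Theorem 2:** Without its abort rule, MPC($\tau$) is $\tau$-greedy and has no low steps. Proposition 1, with $\tau=\sigma/\lambda$, bounds $E[T]$.

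If the algorithm stops with $m_T<\tau$, the posterior probability of a miss is at most $\tau c_\lambda(A)$. This follows from Lemma 1 if $A$ is covered, and from $\tau\lambda\ge1$ if it is not. Otherwise $T=\lambda$, which has probability at most $E[T]/\lambda$. Taking expectations gives $P(\text{miss})\le\tau c_\lambda+E[T]/\lambda$. ∎

### 4.5 Counting the Low Steps

Low steps rarely find a target, so they form a few long sequences of negative answers. We bound the length of each sequence deterministically.

**Proof of Theorem 3:** Write $c(A)=c_{\lambda,K}(A)$ and $c=c_{\lambda,K}\ge c_\lambda$. On a covered scene, $Q_t$ is an admissible choice of $N$ in MPC-Cover, and by Lemma 1 its objective value is at most $c(A)$. So the chosen set has $|N|\le\min(K,c(A))$.

For both algorithms, a stop other than an abort leaves a posterior miss probability of at most $c(A)/\lambda$. For MPC($1/\lambda$) this follows from Lemma 1, and for MPC-Cover from the objective value. On uncovered scenes it is trivial. Hence $\lambda P(\text{miss})\le c+E[T]$, and it remains to bound $E[T]$.

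If any query is made, then $c\ge1/\lambda$. Indeed, either $m_0\ge1/\lambda$, or MPC-Cover begins with a nonempty $N$, in which case $c(A)\ge1$ for all $A$. Thus $T\le\lambda\le\lambda^2c$, and we may assume that $\lambda$ is large in terms of $\epsilon$.

Put $\gamma=\epsilon/3$ and $\tau=\lambda^{\gamma-1}$. Without their abort rules, both algorithms are $\tau$-greedy. Let $Y=\min(T',\lambda)$, where $T'$ counts their low steps. By Proposition 1, $E[T]\le C_\epsilon(c+E[Y])$.

Divide the low steps into blocks of $B=\lfloor\lambda^{1-2\gamma}\rfloor$, and let $r=\lceil3/\gamma\rceil$. A given block contains $r$ or more positive answers with probability at most $(B\tau)^r\le\lambda^{-3}$. So with probability at least $1-\lambda^{-2}$, none of the first $\lambda$ blocks does. The exceptional runs contribute at most $1/\lambda\le c$ to $E[Y]$. Uncovered scenes also contribute at most $c$. Consider any other run.

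Cut the first $Y$ low steps into *streaks*, ending a streak after each positive answer. There are at most $r(Y/B+1)$ streaks. Each consists of consecutive steps, because a negative answer cannot increase $m_t$.

1\. For MPC($1/\lambda$), we claim that a streak contains at most $C_1|Q|\log\log\lambda$ explained steps. Put $\kappa=1/(3\lambda)$ and

$$H_t=\log\frac{m_t}\kappa>1,\qquad \Phi_t=\sum_{y\in Q_t}\log\Big(1+\frac{p_t(y)}\kappa\Big)\le2|Q|H_t.$$

A negative answer never increases $\Phi$. At an explained step, let $v(y)=\min\big(H_t,\log\frac1{1-q_t(y)}\big)$. By (3) and (2), $\sum_{y\in Q_t}v(y)\ge H_t$.

We have $(1-m_t)p_{t+1}(y)=p_t(y)-m_tq_t(y)$ and $p_t(y)\le m_t$. Therefore

$$(1-m_t)\,\frac{p_{t+1}(y)+\kappa}{p_t(y)+\kappa}\ \le\ 1-\frac{m_tq_t(y)}{m_t+\kappa}\ \le\ \exp(-v(y)/4).$$

To check the last inequality, write $v=v(y)$ and $q=q_t(y)$. If $v\ge2\log2$, the middle expression is at most $(1-q)+\kappa/m_t\le2\exp(-v)\le\exp(-v/2)$. If $v<2\log2$, it is at most $1-\frac34q$, and $q\ge1-\exp(-v)\ge v/2$.

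Take logarithms and sum over $y\in Q_t$. Since $|Q|m_t\le\lambda^{-2\gamma}\le\frac1{16}$,

$$\Phi_t-\Phi_{t+1}\ \ge\ \frac{H_t}4-2|Q|m_t\ \ge\ \frac{H_t}8\ \ge\ \max\Big(\frac{\Phi_t}{16|Q|},\ \frac18\Big).$$

At the start of a streak $\Phi\le2|Q|\log(3\lambda)$. After $\lceil16|Q|\log(2\log(3\lambda))\rceil$ explained steps $\Phi\le|Q|$, and at most $8|Q|$ further explained steps are possible. If $Q=\emptyset$ there are no explained steps. This proves the claim.

Together with Lemma 1, the claim gives

$$Y\le3c(A)+r(Y/B+1)\,C_1|Q|\log\log\lambda.$$

As $|Q|\le K\le\lambda^{1-3\gamma}$, the coefficient of $Y$ on the right is at most $\frac12$ for large $\lambda$. Hence $Y\le C_\epsilon\,c(A)\log\log\lambda$.

2\. For MPC-Cover, the queries of a streak lie in a single set $N$. So $Y\le r(Y/B+1)\min(K,c(A))$. For large $\lambda$ we have $rK\le B/2$, and then $Y\le2r\,c(A)$. ∎

## 5 Inherent Limitations

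### 5.1 The Doubly Logarithmic Loss Is Real

**Theorem 4.** *For arbitrarily large $n$ and $\lambda=n^2$, there is a similarity prior on $n$ candidates for which the risk of MPC($1/\lambda$) is $\Omega(\log\log\lambda)$ times the optimum, under every tie-breaking rule.*

**Proof:** Let $L\ge2$ and $k=\lceil\exp(2^L)\rceil$. Take groups $X_1,\ldots,X_L$ of $2k$ candidates each. Then $n=2kL$ and $L=\Theta(\log\log\lambda)$. Put $\xi=n^{-3}$ and $d_u=2^u/k$.

A hidden variable takes the value $u\in\{1,\ldots,L\}$ with probability $\pi_u=(k/\lambda)\exp(2^u)$, and the value $0$ with the remaining probability $\pi_0$. Given $u$, the labels are independent, and a member of $X_v$ is a target with probability

$$\xi\ \text{ if }u<v,\qquad 2d_v\ \text{ if }u=v,\qquad d_u\ \text{ if }u>v.$$

These probabilities lie in $(0,\frac12]$ and are nondecreasing in $u$, so this is a similarity prior. Also $\sum_{u\ge1}\pi_u\le2k^2/n^2\le k/n$. Hence $P(A\ne\emptyset)\le(k+1)/n\le\frac12$.

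Consider the algorithm that queries $X_1$, and then queries everything if it has seen a target. It misses with probability at most

$$n\xi+\sum_{u\ge1}\pi_u\exp(-2kd_u)\le(k+1)/\lambda.$$

Its risk is at most $2k+2(k+1)\le5k$.

Now follow MPC on the scene $A=\emptyset$. After $t$ answers, let $z_u$ be the joint probability of the value $u$ and these answers, divided by $(1-\xi)^t$. Then $z_u\le\pi_u$. Put $f_u=z_ud_u$. An unqueried member of $X_v$ has posterior $g_v/\sum_uz_u\ge g_v$, where

$$g_v=\xi\sum_{u<v}z_u+2f_v+\sum_{u>v}f_u,\qquad g_v-g_{v+1}=2f_v-f_{v+1}-\xi z_v.$$

Fix $1\le v<L$. As long as $X_1,\ldots,X_v$ are untouched, $z_u=\pi_u$ for $u\le v$. Then $g_1\ge2f_1>1/\lambda$, so the search continues. Also $g_1<\cdots<g_v$, because $f_{u+1}=2\exp(2^u)f_u$ for $1\le u<v$. So MPC eventually queries one of these groups, and begins with $X_v$.

At that moment either $X_{v+1}$ is exhausted, or $g_v\ge g_{v+1}$ and hence $f_{v+1}\le2f_v$. If $j$ members of $X_{v+1}$ have been queried, then

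$$f_{v+1}\ge2\exp(2^v)f_v\,(1-2d_{v+1})^j\ge2f_v\exp(2^v-4jd_{v+1}).$$

In both cases $j\ge k/8$. Thus MPC makes at least $(L-1)k/8$ queries with probability at least $\frac12$. The ratio of the risks is at least $(L-1)/80$. ∎

### 5.2 The Role of the Assumptions

The construction in part 2 below adapts the idea of a hidden set that encodes the targets' locations, from [12].

**Theorem 5.** *Each of the following holds for arbitrarily large $n$, with $\lambda=n^2$.*

1. *For some prior violating (1), $c_\lambda=1$ and the optimal risk is at least $n/2$.*
2. *For some prior violating (1), the risk of MPC($1/\lambda$) is at least $n^{1/2-o(1)}$ times the optimum.*
3. *Two similarity priors with the same means and covariances have optimal risks $O(\log n)$ and $\Theta(n)$. Every algorithm that is given only these statistics loses a factor $\Omega(n/\log n)$ on one of them.*

**Proof:** 1. Take a single, uniformly placed target. Then $\rho(A,A)=0$, so $c_\lambda=1$. Until it finds the target, a deterministic algorithm follows a fixed list. A target in position $j$ costs at least $j$, and a target off the list costs at least $\lambda\ge n$.

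2\. Let $s$ be a power of two. Take $s$ groups of $s$ candidates, each containing one uniformly and independently placed target. Add $2s$ boxes, each consisting of a flag and $s\log_2s$ further candidates. One box is chosen uniformly, independently of the groups. Its flag is a target, and its other labels spell out the positions of the $s$ group targets in binary. The other boxes contain no target. Thus $n=\Theta(s^2\log s)$.

Querying the flags, the chosen box and the $s$ indicated candidates finds everything in $O(s\log s)$ queries. For MPC, an unqueried member of an unresolved group has posterior at least $1/s$. A box member has posterior at most $1/(2s)$ while the boxes are untouched. So MPC resolves all the groups first, at an expected cost of $s(s+1)/2$.

3\. Let the labels be independent with a common random target probability $\theta$. Under $P^{(1)}$, $\theta\in\{n^{-3},\frac12\}$ has mean $1/n$, and hence variance $V=(\frac1n-n^{-3})(\frac12-\frac1n)$. Under $P^{(2)}$, $\theta\in\{a,\frac34\}$ has mean $1/n$, where

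$$a=\frac1n-\frac V{3/4-1/n}\in\Big[\frac1{3n},\frac1n\Big].$$

The variance is again $V$. Both are similarity priors, with the same first and second moments.

Under $P^{(1)}$, we have $\theta=\frac12$ with probability at most $2/n$. Query $\lceil2\log_2n\rceil$ candidates, and then query everything if a target was seen. The risk is $O(\log n)$. Under $P^{(2)}$, querying everything has risk $n$, and each one-target scene has probability at least $1/(18n)$. Under both priors the empty scene has probability $\Omega(1)$.

Suppose that an algorithm makes at most $n/2$ queries on the empty scene with probability at least $\frac12$. Then under $P^{(2)}$ it misses with probability at least $1/72$, and its risk is $\Omega(n^2)$. Otherwise its risk is $\Omega(n)$ under both priors. Both claims follow. ∎

## 6 Discussion

For similarity priors and a high miss penalty, the search for all targets behaves much like the deterministic search for one target in [1]. A cover size bounds the performance of every algorithm, and a simple rule that never computes the cover nearly attains the bound. When $n\le\lambda^{1-\epsilon}$, looking ahead gains at most a doubly logarithmic factor over the greedy rule. It gains only a constant factor in queries if the greedy rule is allowed the slack in miss probability of Corollary 1.

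Theorem 5 shows what information this requires. Means and covariances alone do not predict the time needed to find all the targets, even under total positivity. Our guarantees therefore concern the greedy rule with exact posteriors, and do not extend to VSLE. Such posteriors are easy to compute in tree models and in finite mixtures of independent models, but may be expensive in general. MPC-Cover additionally solves a covering problem exactly, so its role is to establish the characterization.

The constants are large and were not optimized. If there is neither a polynomial slack in the miss probability nor a polynomial gap between $\lambda$ and the competitor's budget, we obtain only a ratio polylogarithmic in $\lambda$, from Theorem 2 with $\sigma=2$. We do not know whether $O(\log\log\lambda)$ holds there as well. We also do not know whether the constant ratio of MPC-Cover can be reached with polynomially many posterior evaluations.
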